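# Monotonic-Norm Separating Plane: Enumeration Is Nearly Optimal under Nonuniform ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

A plane is sought that minimizes the sum of distances to it of the misclassified points of two sets in $R^n$. Mangasarian solved this problem for the 1-norm by $2n$ linear programs and asked about its hardness for the other $p$-norms. We treat all monotonic norms. Let $\rho_k$ be the largest factor by which the dual norm of a vector can exceed that of its best $k$ components. About $n^k$ linear programs then give an approximation ratio close to $\rho_k$. Assuming a nonuniform exponential time hypothesis (ETH), we show that this method is nearly optimal for every monotonic norm. For fixed $R\ge1$ and $\eta>0$, if $k\ge n^\eta$ and $\rho_k\ge(1+\eta)R^2$, then ratio $R$ requires circuits of size $2^{\Omega(k^{1-\eta})}$ on instances of quasipolynomial length. This determines the optimal running-time exponent both for constant ratios and for approximation schemes. Under the gap version of the hypothesis, symmetric norms admit a constant ratio with polynomial-size circuits exactly when they are uniformly equivalent to the 1-norm.

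## 1 Introduction

When two finite sets $\mathcal A,\mathcal B\subset R^n$ cannot be separated by a plane, a natural measure of the failure of a plane $w'x=\gamma$ is the total distance to it of the points on its wrong side. By the projection formula of Mangasarian [15], minimizing this distance in a norm $\|\cdot\|$ with dual $\|\cdot\|'$ is the problem

$$\min_{w\ne0,\ \gamma}\ \frac{\sum_{a\in\mathcal A}(\gamma-a'w)_++\sum_{b\in\mathcal B}(b'w-\gamma)_+}{\|w\|'}. \tag{1}$$

For the 1-norm, [15] solves (1) by one linear program for each of the $2n$ vertices of the unit ball. That paper ends by asking whether the problem is NP-complete for $p\in(1,\infty]$. Behind this lies a larger question: which norms make (1) tractable, and can any method do much better than enumerating linear programs?

We study this question for monotonic norms, that is, norms that depend only on the absolute values of the components. The answer is governed by the numbers

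$$\rho_k:=\max_{w\ne0}\ \frac{\|w\|'}{\max_{|S|\le k}\|w_S\|'},\qquad k=1,\dots,n, \tag{2}$$

where $w_S$ agrees with $w$ on $S$ and is zero elsewhere. Enumerating directions with $k$ nonzero components gives a ratio close to $\rho_k$ (Theorem 2.1). Our main result, Theorem 4.4, is a converse. For $k\ge n^\eta$, attaining a fixed ratio a little below $\sqrt{\rho_k}$ is as hard as satisfiability with $k^{1-\eta}$ clauses. The reduction is unconditional and applies to each monotonic norm separately. Under the hypotheses (H) and (H′) stated below, we obtain three classifications.

- Under (H), the best exponent $\theta$ in a running time $2^{n^\theta}$ times a polynomial is the one given by enumeration. This holds both for constant ratios and for approximation schemes (Corollary 4.6).
- Under (H), a polylogarithmic ratio is attainable with a quasipolynomial dependence on $n$ exactly when enumeration attains it (Corollary 4.7).
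- Under (H′), symmetric norms admit a constant ratio in polynomial size exactly when the $2n$ coordinate directions already give one (Theorem 5.1).

A version with instances of polynomial length gives NP-hardness under nonuniform reductions whenever $\rho_{\lceil n^\eta\rceil}$ stays away from 1 (Corollary 4.5). This includes every $p\in(1,\infty]$.

Problem (1) is a form of norm maximization over a polyhedron, and earlier hardness results of this kind concern particular norms. Mangasarian and Shiau [16] proved NP-completeness for integer $p$. Inapproximability for $p$-norms was studied by Brieden [5], dependence on the dimension by Knauer, König and Werner [14], and the $\ell_1$-to-$\ell_2$ distortion of a subspace by Bhattiprolu [3]. A heuristic for (1) with general $p$ is given in [13]. The lower bounds in [6, 9] concern bodies given by oracles and do not apply to explicit data. Closest in spirit is the program of Bhattiprolu, Lee and Naor [4], which classifies norms by the approximability of a different problem, quadratic maximization over the unit ball. We know of no earlier lower bound for (1) that covers all monotonic norms.

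The difficulty is that a general norm may give a large value to a very small set of coordinates. A fractional solution that cheats on a small fraction of the variables can then be as long as an honest one. We meet this by making each coordinate an average of several random signed tests. Increasing the number of tests thins out the large coordinates of a cheating solution much faster than those of an honest one, and at some density the norm must notice the difference.

We now fix notation. A prime denotes transposition, $e$ is a vector of ones, $x\circ u$ is the componentwise product, and $\log$ is to base 2. All norms are monotonic and are scaled coordinatewise so that the coordinate vectors have norm one. The dual norm then has the same properties, and both norms lie between $\|\cdot\|_\infty$ and $\|\cdot\|_1$. For $x\ge0$ there is $y\ge0$, supported where $x$ is, with $\|y\|\le1$ and $y'x=\|x\|'$. A norm is *symmetric* if it is also invariant under permutations.

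A method *attains ratio $R$* if, on rational data, it returns a plane whose value in (1) is at most $R$ times the minimum. An arbitrary norm need not be computable, so we measure complexity by the size of Boolean circuits, which may depend on the norm. We write $\ell$ for the bit length of an instance. Our hypotheses are the nonuniform, all-large-$N$ forms of ETH [12] and Gap-ETH [8, 17].

**(H)** There is $c>0$ such that, for all large $N$, deciding satisfiability of 3CNF formulas with $N$ clauses requires circuits of size $2^{cN}$.

**(H′)** There is $c\in(0,1)$ such that, for all large $N$, this size is required even to distinguish satisfiable formulas from those in which every assignment violates at least $cN$ clauses.

## 2 Sparse Directions and Linear Programs

We begin with the upper bound, which is a direct extension of the method of [15].

**Theorem 2.1 Sparse Enumeration.** *For $\varepsilon\in(0,1)$, ratio $\rho_k/(1-\varepsilon)$ is attained by solving at most $(5n/\varepsilon)^k$ linear programs. Ratio $\rho_1$ is attained by solving $2n$ linear programs.*

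**Proof** For each $S$ of size $k$, take an $\varepsilon/2$-net of the unit ball of $\|\cdot\|$ in $R^S$. By a volume comparison it needs at most $(5/\varepsilon)^k$ points. Round their components toward zero to multiples of $1/\lceil 2k/\varepsilon\rceil$, and let $Y$ be the union of the resulting sets. Then

$$\frac{1-\varepsilon}{\rho_k}\|w\|'\le\max_{y\in Y}y'w\le\|w\|'\qquad\forall w\in R^n. \tag{3}$$

For each nonzero $y\in Y$, minimize the numerator of (1) subject to $y'w=1$, and return the solution with the least value. It has $\|w\|'\ge1$, so its value in (1) is at most that of its linear program. By (3), a multiple of an optimal plane is feasible for one of these programs, with value at most $\rho_k/(1-\varepsilon)$ times the minimum of (1). For $k=1$, let $Y$ consist of the coordinate vectors and their negatives. $\diamondsuit$

Directions that are not sparse do not help much. The next proof uses the familiar splitting of a sum of random signs into its largest terms and the rest [18].

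**Proposition 2.2** *If a subset $Y$ of the unit ball has fewer than $\exp(\varepsilon^2k/(2\rho_k))$ points, then some $w$ with $\|w\|'=\rho_k$ satisfies $y'w\le1+\varepsilon$ for all $y\in Y$.*

**Proof** Let $x$ attain (2) with denominator one, and obtain $w$ by giving its components independent random signs. For $y\in Y$, the $k$ largest of the numbers $|x_iy_i|$ sum to at most 1. The others are at most $1/k$ each, so their squares sum to at most $\rho_k/k$. Hoeffding's inequality gives $\Pr(y'w>1+\varepsilon)\le\exp(-\varepsilon^2k/(2\rho_k))$. A union bound finishes the proof. $\diamondsuit$

**Example 2.3**

(i) For the $p$-norm, $\rho_k=(n/k)^{1-1/p}$.

(ii) Split the coordinates into groups of size $g$, and let $\|x\|$ be the sum of the 2-norms of the groups. Then $\rho_k=\sqrt{g/k}$ for $k\le g$.

(iii) Let $\|w\|'=\sum_i w_i^*/i$, where $w^*$ is the decreasing rearrangement of $|w|$. Then $\rho_k$ is the ratio of the $n$th to the $k$th harmonic number.

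## 3 Satisfiability as a Sum of Distances

A *hinge function* is a finite sum $f(w)=\sum_i(c_i'w)_+$ with rational $c_i$. Absolute values of rational linear forms are hinge functions.

**Lemma 3.1** *Let the hinge function $f$ be positive off the origin. Take $\mathcal B=\{c_i\}$ and $\mathcal A=\{-c_i\}$, with repetitions allowed. If a plane attains ratio $R$ for these data and is scaled so that $f(w)=1$, then $\|w\|'\ge\|v\|'/(Rf(v))$ for all $v\ne0$.*

**Proof** The numerator of (1) is $\sum_i[(c_i'w+\gamma)_++(c_i'w-\gamma)_+]$. This is at least $2f(w)$, with equality at $\gamma=0$. $\diamondsuit$

We use the following theorem of Moshkovitz and Raz [19]. Let $N^{-c'}\le\vartheta\le1/2$, where $c'>0$ is an absolute constant. A 3CNF formula with $N$ clauses can be transformed into a biregular bipartite graph with sides $U,V$, alphabets $\Sigma_U,\Sigma_V$, and a map $h_{uv}:\Sigma_U\to\Sigma_V$ for each edge, such that:

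- the graph has size $N^{1+o(1)}\vartheta^{-O(1)}$, and both $\log|\Sigma_U|$ and $|\Sigma_V|$ are at most $\vartheta^{-O(1)}$;
- if the formula is satisfiable, some labeling of the vertices satisfies every edge, in the sense that $h_{uv}$ maps the label of $u$ to that of $v$;
- otherwise, every labeling satisfies at most a fraction $\vartheta$ of the edges.

The transformation takes time polynomial in $N$ and $2^{\vartheta^{-O(1)}}$. We turn its output into a hinge function. The general idea of passing from such labeling problems to continuous ones goes back to [2, 11].

**Lemma 3.2** *There are absolute constants $c_0>0$ and $C_0\in\mathbb N$ with the following property. Let $N$ be large, and let $s,\pi$ be reciprocals of integers with $\pi\le s\le1/2$ and $s\ge N^{-c_0}$. From a formula with $N$ clauses one can construct, in randomized time $(N/\pi)^{C_0}2^{s^{-C_0}}$, a hinge function $\varphi$ on $R^d$ with $d\le N^{1+o(1)}\pi^{-C_0}$. Its argument $\zeta$ includes a scalar $t$ and blocks $z_1,\dots,z_G\in R^Q$, and:*

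*(i) $\varphi(\zeta)\ge|t|$. If $\varphi(\zeta)\le1$, then $\|\zeta\|_\infty\le1$ and $\|z_g\|_1\le1$ for all $g$.*

*(ii) If the formula is satisfiable, there is $\zeta^*$ with $\varphi(\zeta^*)=t=1$ in which every block is a coordinate vector.*

*(iii) If it is not, then with probability at least $0.99$, every $\zeta$ with $\varphi(\zeta)\le1$ is **diffuse**: at most $\pi G$ of its blocks have $\|z_g\|_\infty>s$.*

**Proof** Apply [19] with $\vartheta:=s^2/32$, and put

$$D:=\lceil\vartheta^{-2}\ln|\Sigma_U|\rceil,\qquad T:=\lceil\vartheta^{-2}(|V|\ln(2|\Sigma_V|)+10)\rceil,$$

$$r:=\left\lceil\frac{\log(1/\pi)}{\log(1/s)}\right\rceil,\qquad G:=\frac{6(|V|+10)}{\pi},\qquad Q:=|\Sigma_V|^r.$$

Draw $T$ independent *stars*, each consisting of a uniform $u\in U$ and $D$ independent uniform edges $uv_1,\dots,uv_D$ at $u$. For a star and $\beta\in\Sigma_V^D$, let

$$\omega(\beta):=\max_{\alpha\in\Sigma_U}\frac1D\,\bigl|\{l: h_{uv_l}(\alpha)=\beta_l\}\bigr|.$$

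Also draw $G$ independent uniform $r$-tuples of vertices of $V$.

The variables are $t$, a vector $\mu_v$ indexed by $\Sigma_V$ for each $v\in V$, and a block $z_g$ indexed by $\Sigma_V^r$ for each tuple $g=(v_1,\dots,v_r)$. Consider the inequalities

$$0\le\mu_v\le te,\qquad z_g\ge0,\qquad e'z_g\le t,\qquad z_g(\beta_1,\dots,\beta_r)\le\mu_{v_l}(\beta_l)\quad(l\le r), \tag{4}$$

and, for every star and every $\beta\in\Sigma_V^D$,

$$\frac1D\sum_{l=1}^D\mu_{v_l}(\beta_l)\le t\,\omega(\beta). \tag{5}$$

Let $\varphi$ be $|t|$ plus $\vartheta^{-1}$ times the sum of the violations of (4) and (5). Since $s^{-r}\le\pi^{-2}$, we have $Q\le\pi^{-O(1)}$, and the bounds on dimension and time follow.

Part (i) follows from (4) and

$$\|z_g\|_1\le t+(e'z_g-t)_++2e'(-z_g)_+\le\varphi(\zeta).$$

For (ii), take the indicator vectors of a labeling that satisfies every edge.

For (iii), fix a labeling of $V$ and evaluate $\omega$ at the labels of the ends of a random star. The maximal form of Hoeffding's inequality gives

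$$\mathbb E\,\omega\le\vartheta+\sqrt{\ln|\Sigma_U|/(2D)}\le2\vartheta.$$

With probability at least $0.99$, the following three statements hold together:

- for every labeling of $V$, the average of $\omega$ over the $T$ stars is at most $3\vartheta$;
- for every $H\subset V$, the fraction of star ends lying in $H$ is at least $|H|/|V|-\vartheta$;
- for every $H\subset V$ with $|H|\le s|V|/2$, at most $\pi G$ tuples lie inside $H$.

Indeed, each instance of the first two fails with probability at most $\exp(-2T\vartheta^2)$. Since $(s/2)^r\le\pi/2$, Chernoff's bound shows that each instance of the third fails with probability at most $\exp(-\pi G/6)$. The choices of $T$ and $G$ allow a union bound.

Now let $\varphi(\zeta)\le1$, so that each inequality is violated by at most $\vartheta$. Label each $v$ by a largest component of $\mu_v$, and let $H$ be the set of $v$ for which this component exceeds $s/2$. Averaging (5) over the stars gives

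$$\frac s2\left(\frac{|H|}{|V|}-\vartheta\right)-\vartheta\le4\vartheta.$$

As $s^2/4=8\vartheta$, this forces $|H|\le s|V|/2$. By (4), a block with $\|z_g\|_\infty>s$ has its whole tuple inside $H$. Hence $\zeta$ is diffuse. $\diamondsuit$

## 4 Reduction for an Arbitrary Monotonic Norm

We now embed $\varphi$ in $R^n$ so that the given norm separates $\zeta^*$ from all diffuse points.

**Construction 4.1** The parameters are $\rho\in[1,\rho_k]$, $\delta\in[1/n,1/3]$, a reciprocal integer $\pi\le\delta^8$, and positive integers $j,b$. Apply Lemma 3.2 with

$$s:=1/\lceil2\delta^{-2}\ln(1/\pi)\rceil,$$

which satisfies $\pi\le s\le1/2$. In every use below we will have $s\ge N^{-c_0}$ and $d<n$.

By (2), there is $x^\circ\ge0$ with $\|x^\circ\|'=\rho$ and $\|x^\circ_S\|'\le1$ for $|S|\le k$. Take $y\ge0$ with $\|y\|\le1$ and $y'x^\circ=\rho$. Discard the $d$ indices with the smallest products $x_i^\circ y_i$, and call the remaining set $I$. On $I$, multiply $x^\circ$ by $1-n^{-2}$ and round up to positive multiples of $n^{-3}$. The resulting vector $x$, taken to be zero off $I$, satisfies

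$$(1-d/n)(1-n^{-2})\rho\le\|x\|'\le\rho,\qquad\|x_S\|'\le1\quad\text{for }|S|\le k. \tag{6}$$

Write $w_i=x_iu_i$ for $i\in I$, and let the other $d$ components of $w$ be $n^{-3}\zeta$. For each $i\in I$ and $l\le j$, draw independently a uniform block index $g(i,l)$ and a uniform sign vector $\sigma_{il}\in\{-1,1\}^Q$. Define

$$\xi_i(\zeta):=\frac1j\sum_{l=1}^j\sigma_{il}'z_{g(i,l)},$$

$$f(w):=\varphi(\zeta)+\sum_{i\in I}\left[(u_i-t)_++(-u_i-t)_++\frac{|u_i-\xi_i(\zeta)|}{b}\right]. \tag{7}$$

If $f(w)\le1$, then $\varphi(\zeta)\le1$, $\|u\|_\infty\le1$ and $\|u-\xi(\zeta)\|_1\le b$. In particular the set $\{f\le1\}$ is bounded, so the hinge function $f$ is positive off the origin. At $\zeta^*$, the $\xi_i$ are independent averages of $j$ independent random signs.

For $A\subset I$ define

$$F_b(A):=\max_{|S|\le b}\|x_{A\cup S}\|'.$$

**Lemma 4.2 Diffuse Points.** *There is a family of at most $n^{3d}$ random sets $E\subset I$ with the following properties. Each $E$ contains the indices of $I$ independently, with probability at most $\pi^{\delta j/2}$. Whenever $f(w)\le1$ and $\zeta$ is diffuse, one of these sets satisfies*

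$$\|w\|'\le4\delta\rho+F_b(E). \tag{8}$$

**Proof** Round the components of the blocks toward zero to multiples of $\delta/Q$. This preserves diffuseness and the bounds $\|z_g\|_1\le1$, and it changes each $\xi_i$ by at most $\delta$. There are at most $(2Q/\delta+1)^d\le n^{3d}$ such rounded arrays $\tilde z$.

Fix one of them. A block with $\|\tilde z_g\|_\infty\le s$ has $\|\tilde z_g\|_2^2\le s$. By Hoeffding's inequality, a term $\sigma_{il}'\tilde z_{g(i,l)}$ therefore exceeds $\delta$ in absolute value with probability at most

$$\pi+2\exp(-\delta^2/(2s))\le3\pi.$$

Let $E$ be the set of $i$ for which this happens for at least $h:=\lfloor\delta j\rfloor+1$ of the $j$ terms. These events are independent for different $i$, and each has probability at most

$$\binom jh(3\pi)^h\le(9\pi/\delta)^h\le\pi^{\delta j/2}.$$

Every term is at most 1 in absolute value. Hence, if $\zeta$ rounds to $\tilde z$, then $|\xi_i(\zeta)|\le3\delta$ for $i\notin E$.

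Put $v_i:=1$ on $E$ and $v_i:=\min\{1,|u_i-\xi_i(\zeta)|\}$ on $I\setminus E$. Then $|u|\le3\delta e+v$. The components of $v$ off $E$ lie in $[0,1]$ and sum to at most the integer $b$. So $v$ is a convex combination of indicators of sets $E\cup S$ with $|S|\le b$, and

$$\|x\circ u\|'\le3\delta\rho+F_b(E).$$

The other components of $w$ contribute at most $n^{-2}\le\delta\rho$. $\diamondsuit$

We bound $F_b(E)$ in two ways. If the inclusion probability is at most $1/n$ and $b=\lfloor k/2\rfloor$, then (6) gives

$$\Pr(F_b(E)>1)\le\Pr(|E|\ge\lceil k/2\rceil)\le1/\lceil k/2\rceil!\le2^{1-k/2}. \tag{9}$$

For larger inclusion probabilities we need a concentration estimate. A single coordinate may carry much of the norm, and we absorb such coordinates by enlarging $b$.

**Lemma 4.3** *Let $A\subset I$ contain its indices independently. Let $r\ge2b$ be an integer, let $0<\varepsilon\le1/2$, and let $M$ be a median of $F_r(A)$. Then*

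$$\Pr(F_b(A)>M+\varepsilon)\le2\exp(-\varepsilon^2r/(4\rho^2)).$$

**Proof** The family $\mathcal S:=\{B\subset I:F_r(B)\le M\}$ has probability at least $1/2$. Talagrand's convex distance inequality [20] says that, with probability at least $1-2\exp(-\lambda^2/4)$, the set $A$ has the following property: for every $\alpha\ge0$ there is $B\in\mathcal S$ with

$$\sum_{i\in A\triangle B}\alpha_i\le\lambda\|\alpha\|_2.$$

Take $\lambda:=\varepsilon\sqrt r/\rho$ and such an $A$. Write $F_b(A)=\sum_{i\in A\cup S}x_iy_i$ with $|S|\le b$, $y\ge0$ and $\|y\|\le1$. Put $\alpha_i:=\min\{x_iy_i,\rho/r\}$. Then $\|\alpha\|_2^2\le\rho^2/r$, so some $B\in\mathcal S$ has $\sum_{i\in A\setminus B}\alpha_i\le\varepsilon$.

At most $\varepsilon r/\rho\le r/2$ indices of $A\setminus B$ have $x_iy_i>\rho/r$. Add them to $S$. The remaining indices of $A\setminus B$ contribute at most $\varepsilon$. Hence $F_b(A)\le F_r(B)+\varepsilon\le M+\varepsilon$. $\diamondsuit$

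We can now prove the main result. Call ratio $R$ *$(N,\ell)$-hard* for a norm if any circuit of size $Z$ that attains it on all instances of length at most $\ell$ yields a circuit of size $(Z+\ell)^{O(1)}$ deciding satisfiability of formulas with $N$ clauses. The exponent here is absolute.

**Theorem 4.4 Hardness for Every Monotonic Norm.** *There are absolute constants $C,L_0$ with the following property. Let $\|\cdot\|$ be a monotonic norm on $R^n$, let $0<\eta\le1/2$, $R\ge1$ and $k\le n$, and put $N:=\lfloor k^{1-\eta}\rfloor$. Ratio $R$ is $(N,\ell)$-hard in each of these cases:*

*(a) $n\ge n_0(\eta,R)$, $\ k\ge n^\eta$, $\ \rho_k\ge(1+\eta)R^2$, and $\ell=2^{(\log n)^C}$.*

*(b) $n\ge n_0(\eta,R)$, $\ k\ge n^\eta$, $\ \rho_k\ge(1+\eta)R^{L_0}$, and $\ell=n^C$.*

*(c) $n\ge2$, $\ k\ge(2R\log n)^{C_\eta}$, $\ \rho_k\ge C_\eta R^2\dfrac{\log n}{\log k}$, and $\ell=2^{(2R\log n)^{C_\eta}}$, where $C_\eta$ depends only on $\eta$.*

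**Proof** In every case the reduction builds $f$ by Construction 4.1 and submits the instance of Lemma 3.1. It scales the answer so that $f(w)=1$, and it accepts if $\zeta$ is not diffuse. The vector $x$ and the parameters are wired into the circuit, and the norm is never evaluated.

By Lemma 3.2(iii), an unsatisfiable formula is accepted with probability at most $0.01$. We show that a satisfiable one is accepted with probability at least $0.07$. Repeating the reduction and fixing the random bits, as in [1], then gives a deterministic circuit.

By Lemma 3.1, it is enough to find numbers $P>RP_0$ such that, for a satisfiable formula:

- **(Y)** with probability at least $1/12$, some $w\ne0$ has $\|w\|'/f(w)\ge P$;
- **(N)** with probability at least $0.99$, every $w$ with $f(w)\le1$ and diffuse $\zeta$ has $\|w\|'\le P_0$.

Put $c:=\eta/(4C_0)$. We will always have $1/\pi\le\lceil k^c\rceil$, and hence $d\le k^{1-\eta/2}$ for large $k$. By enlarging $n_0$ or $C_\eta$, we may therefore make $d/n$ and $(d\log n)/k$ as small as we please.

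*Cases (a) and (b).* Choose

$$\text{(a)}\quad L:=2,\quad \pi:=1/\lceil k^c\rceil;\qquad\qquad\text{(b)}\quad L:=L_0:=2C_0+1,\quad \pi:=2^{-\lceil(\log n)^{1/(2C_0)}\rceil}.$$

Let $\rho:=(1+\eta)R^L$, and fix $\varepsilon\in(0,1/3]$ so small that

$$\bigl((1-\varepsilon)(1+\eta)\bigr)^{1/L}>(1+\varepsilon)(1+5\varepsilon). \tag{10}$$

Put $\delta:=\varepsilon/\rho$ and $\Gamma:=\lfloor(\delta/2)\log(1/\pi)\rfloor$. For large $n$, the conditions of Construction 4.1 hold, $\|x\|'\ge(1-\varepsilon)\rho$, and $\Gamma^L\ge\log n$. Moreover $s^{-C_0}$ is at most $(\log n)^{2C_0}$ in case (a) and at most $\log n$ in case (b). As $j$ will be at most $(\log n)^L$, this gives the stated lengths.

We compare $L$ versions of the construction. Define

$$j_l:=\Gamma^l\quad(0\le l\le L),\qquad b_{L-1}:=\lfloor k/2\rfloor,$$

$$r_l:=\lfloor\varepsilon b_l/2\rfloor,\qquad b_{l-1}:=\lfloor r_l/2\rfloor\qquad(l=L-1,\dots,1).$$

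All $b_l$ and $r_l$ are at least a fixed positive multiple of $k$. For $1\le l\le L-1$, let $M_l$ be a median of $F_{r_l}(A_l)$, where $A_l$ contains each index of $I$ independently with probability $2^{-j_l}$. Put $M_0:=\|x\|'$ and $M_L:=1$. For $0\le l<L$, version $l$ uses $j=j_l$ and $b=b_l$.

Version $l$ satisfies (Y) with $P=M_l/(1+\varepsilon)$. To see this, take $\zeta=\zeta^*$. If $l=0$, then $u:=\xi$ is a sign vector, so $f(w)=1$ and $\|w\|'\ge M_0$. If $l\ge1$, the set $A:=\{i:\xi_i=1\}$ has the distribution of $A_l$. So with probability at least $1/2$ there is $S\subset I$ with $|S|\le r_l$ and $\|x_{A\cup S}\|'\ge M_l$. Put $u:=1$ on $S$ and $u:=\xi$ elsewhere. Then $f(w)\le1+2r_l/b_l\le1+\varepsilon$, and $\|w\|'\ge M_l$ by monotonicity.

Version $l$ satisfies (N) with $P_0=M_{l+1}+5\varepsilon$. Indeed, each set $E$ of Lemma 4.2 has inclusion probability at most $\pi^{\delta j_l/2}\le2^{-j_{l+1}}$. If $l=L-1$, this is at most $1/n$ and (9) applies. Otherwise $E$ can be coupled to lie inside $A_{l+1}$, and Lemma 4.3 applies with $r=r_{l+1}$. In either case

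$$\Pr(F_{b_l}(E)>M_{l+1}+\varepsilon)\le2\exp(-c_1k),$$

where $c_1>0$ depends only on $\eta$ and $R$. A union bound over the $n^{3d}$ sets, together with (8), proves the claim.

It remains to choose $l$. Let $\bar M_l:=\max\{M_l,1\}$. The product of the ratios $\bar M_l/\bar M_{l+1}$ is at least $(1-\varepsilon)\rho$, so for some $l$

$$\bar M_l/\bar M_{l+1}\ge\bigl((1-\varepsilon)\rho\bigr)^{1/L}>(1+\varepsilon)(1+5\varepsilon)R,$$

by (10). For this $l$ we have $\bar M_l>1$, so $M_l=\bar M_l$. Since $P_0\le(1+5\varepsilon)\bar M_{l+1}$, it follows that $P>RP_0$.

*Case (c).* Choose

$$\pi:=1/\lceil k^c\rceil,\qquad\lambda:=\frac{\log n}{\log(1/\pi)},\qquad\rho:=4000\lambda R^2,$$

$$\delta:=1/\rho,\qquad j:=\lceil2\rho\lambda\rceil,\qquad b:=\lfloor k/2\rfloor.$$

For large $C_\eta$ we have $\rho\le\rho_k$, $\pi\le\delta^8$ and $s\ge N^{-c_0}$, and the length is as stated. Since $\pi^{\delta j/2}\le1/n$, the bounds (8) and (9) give (N) with $P_0=5$.

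For (Y), take $\zeta=\zeta^*$ and $u=\xi$, so that $f(w)=1$. Let $y\ge0$ satisfy $\|y\|\le1$ and $y'x=\|x\|'\ge\rho/2$. Then

$$\|w\|'\ge W:=\sum_ix_iy_i|\xi_i|.$$

From $\mathbb E\xi_i^2=1/j$ and $\mathbb E\xi_i^4\le3/j^2$, Hölder's inequality gives $\mathbb E|\xi_i|\ge1/\sqrt{3j}$. Hence

$$\mathbb EW\ge\frac{y'x}{\sqrt{3j}},\qquad\mathbb EW^2\le\frac{(y'x)^2}{j}.$$

By the Paley–Zygmund inequality, $W\ge\mathbb EW/2$ with probability at least $1/12$. As $j\le3\rho\lambda$, we may take $P=\sqrt{\rho/\lambda}/12>5R$. $\diamondsuit$

In the corollaries we consider a sequence of monotonic norms, one on each $R^n$.

**Corollary 4.5 NP-Hardness.** *Assume that NP does not have polynomial-size circuits. Fix $0<\eta\le1/2$ and let $k:=\lceil n^\eta\rceil$. If $\liminf_n\rho_k>1$, then some ratio $R>1$ cannot be attained by polynomial-size circuits. If $\rho_k\to\infty$, as it does for every fixed $p\in(1,\infty]$, then no constant ratio can.*

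**Proof** Apply Theorem 4.4(b), with a smaller $\eta$ if necessary. Formulas of any size can be padded to $N$ clauses for a polynomially bounded $n$. $\diamondsuit$

To compare the upper and lower bounds, define for $R>1$

$$k_n(R):=\min\{k:\rho_k\le R\},\qquad\kappa(R):=\limsup_{n\to\infty}\frac{\log k_n(R)}{\log n}.$$

Let $\theta(R)$ be the infimum of all $\theta>0$ such that circuits of size $2^{n^\theta}\ell^{O(1)}$ attain ratio $R$ for all large $n$ and all $\ell$. Both $\kappa$ and $\theta$ are nonincreasing.

**Corollary 4.6 The Optimal Exponent.** *Assume (H). For every sequence of monotonic norms, and all $1<R_1<R$ and $R_2>R^2$,*

$$\kappa(R_2)\le\theta(R)\le\kappa(R_1).$$

*Consequently*

$$\lim_{R\to\infty}\theta(R)=\lim_{R\to\infty}\kappa(R),\qquad\lim_{R\downarrow1}\theta(R)=\lim_{R\downarrow1}\kappa(R).$$

**Proof** The upper bound follows from Theorem 2.1 with $k=k_n(R_1)$.

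For the lower bound, suppose that $\theta(R)<\theta_1<\kappa_1<\kappa(R_2)$. For infinitely many $n$, the number $k:=\lfloor n^{\kappa_1}\rfloor$ has $\rho_k>R_2$. Choose $\eta<\min\{\kappa_1,1/2\}$ with $(1+\eta)R^2\le R_2$ and $(1-\eta)\kappa_1>\theta_1$. Theorem 4.4(a) then gives satisfiability circuits of size $2^{O(n^{\theta_1})}=2^{o(N)}$ for infinitely many $N$, contrary to (H). $\diamondsuit$

Under (H), the norms of Example 2.3 therefore behave as follows for every $R>1$. In (i) with fixed $p>1$, we have $\theta(R)=1$. In (ii) with groups of size about $n^\alpha$, we have $\theta(R)=\alpha$. In (iii), $1/R^2\le\theta(R)\le1/R$, so the exponent tends to zero as $R$ grows but never reaches it.

**Corollary 4.7 Quasipolynomial Dichotomy.** *Assume (H). For a sequence of monotonic norms, the following are equivalent.*

*(i) For some $a$ and all large $n$, circuits of size $2^{(\log n)^a}\ell^a$ attain ratio $(\log n)^a$.*

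*(ii) For some $a$ and all large $n$, $k_n((\log n)^a)\le(\log n)^a$.*

**Proof** Theorem 2.1 shows that (ii) implies (i).

Suppose that (i) holds and (ii) fails. For every $a_1$ there are then infinitely many $n$ for which $k:=\lfloor(\log n)^{a_1}\rfloor$ has $\rho_k>(\log n)^{a_1}$. For large $a_1$, Theorem 4.4(c) applies with $\eta=1/2$ and $R=(\log n)^a$. It gives circuits of size $2^{(\log n)^{a_2}}$ for $N=\lfloor\sqrt k\rfloor$ clauses, where $a_2$ does not depend on $a_1$. Taking $a_1>2a_2$ contradicts (H). $\diamondsuit$

## 5 Symmetric Norms

For symmetric norms the classification can be carried down to polynomial size. Note that

$$\rho_1=\|e\|'=\max_{x\ne0}\frac{\|x\|_1}{\|x\|}.$$

Thus $\rho_1$ is bounded exactly when the norms are uniformly equivalent to the 1-norm.

Theorem 4.4 handles growth of the dual norm that occurs on large sets of coordinates. For small sets we use the consistency graph of [10] on random lists of clauses, in the manner of [7].

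**Theorem 5.1 Uniqueness of the 1-Norm.** *Assume (H′). For a sequence of symmetric norms, polynomial-size circuits attain some constant ratio if and only if $\rho_1$ is bounded. In that case $2n$ linear programs suffice.*

**Proof** Sufficiency follows from Theorem 2.1.

For necessity, suppose that $\rho_1$ is unbounded and that polynomial-size circuits attain ratio $R$. Let $c$ be the constant in (H′), and put

$$\eta:=c/20,\qquad k:=\lceil n^\eta\rceil,\qquad R_1:=2R^{L_0},\qquad h:=\lceil2RR_1\rceil.$$

Since (H′) implies (H), Theorem 4.4(b) shows that $\rho_k\le R_1$ for all large $n$. By symmetry, every vector with $k$ components equal to one then has dual norm at least $\rho_1/R_1$.

Let $K$ be a large constant, and take a formula with $N:=\lfloor K\log n\rfloor$ clauses. Draw $k$ lists, each consisting of $\lfloor(\log n)/10\rfloor$ independent uniform clauses. A *node* is a list together with an assignment to its variables that satisfies all its clauses. There are at most $kn^{0.3}<n$ nodes. Two nodes *conflict* if they disagree on some variable.

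Give each node $i$ a coordinate $u_i$ of $w$, let one further coordinate be $t$, and collect the unused coordinates in a vector $v$. Define

$$f(w):=|t|+h\|v\|_1+\sum_i\bigl[h(-u_i)_++(u_i-t)_+\bigr]+\sum_J\Bigl(\sum_{i\in J}u_i-t\Bigr)_+,$$

where $J$ runs over the sets of $h$ pairwise conflicting nodes. Submit the instance of Lemma 3.1, and scale the answer so that $f(w)=1$. Call a node *large* if $u_i>1/h$. No $h$ large nodes conflict pairwise, and

$$\|w\|'\le1+(\text{number of large nodes})+\rho_1/h. \tag{11}$$

Suppose first that every assignment violates at least $cN$ clauses. There are at most $n^{3K}$ assignments, and for large $n$ each satisfies a given list with probability at most $n^{-2\eta}$. Put $K_1:=\lceil4K/\eta\rceil$. The probability that some assignment satisfies $K_1$ lists is at most

$$n^{3K}(kn^{-2\eta})^{K_1}\to0.$$

Nodes without conflicts belong to distinct lists and extend to a common assignment. So with high probability no $K_1$ nodes are free of conflicts. By Ramsey's theorem, the number of large nodes is then at most a constant $K_2$ depending only on $h$ and $K_1$.

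Suppose next that the formula is satisfiable. Set $t=1$ and $v=0$, and let $u$ indicate the $k$ nodes that agree with a satisfying assignment. This point has $f=1$ and dual norm at least $\rho_1/R_1$. The answer therefore has $\|w\|'\ge2\rho_1/h$. By (11), it has more than $K_2$ large nodes whenever $\rho_1>h(1+K_2)$, which happens for infinitely many $n$.

Counting large nodes thus distinguishes the two cases. After the random bits are fixed, this gives circuits of size $n^a$ for infinitely many $N$, where $a$ does not depend on $K$. Any $K>a/c$ contradicts (H′). $\diamondsuit$

## 6 Summary & Conclusion

For a monotonic norm, the complexity of the sum-of-distances separating plane is governed by the number of components needed to capture the dual norm of a vector. Enumerating directions with that many nonzero components extends Mangasarian's $2n$ linear programs. Under (H), no other method has a better exponent for constant ratios or for approximation schemes. Under (H′), the 1-norm is, up to uniform equivalence, the only symmetric norm that admits a constant ratio in polynomial size.

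Three questions are not settled here. At a fixed ratio our two bounds differ by a square, and we do not know whether this gap can be closed. For monotonic norms that are not symmetric, our classification stops at quasipolynomial size. Finally, the reduction uses independent changes of sign in an essential way, so it does not cover norms that are not monotonic.
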